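\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\begin{center}
\LARGE Rotating Sign Estimator: Exact Minimax Bias for Spherical Location in One Pass
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
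\end{center}

\begin{abstract}
When a fraction $\eps$ of the observations are outliers, the univariate median has the smallest possible worst-case bias $b(\eps)$ at symmetric unimodal models, and it is easy to compute. We show that both properties can be kept in any dimension $p$. Our ROtating Sign Estimator (ROSE) is a stochastic approximation scheme that reads each observation once and takes coordinatewise signs in the eigenbasis of its own past steps. For location models with a spherical unimodal density, under Huber contamination at any level $\eps<1/2$, its error is at most $b(\eps)+\mathcal{O}(\sqrt{p/n})$ with high probability once $n$ exceeds a multiple of $p\log(2p)$. The coefficient of $b(\eps)$ is exactly one, which no estimator can improve. The step sizes and the remaining constants depend on the marginal error distribution and on an upper bound for $\eps$. When $p(\log n)^2/n\to0$, one version that uses neither attains the minimax bias asymptotically at every level. The proof rests on an identity: the second moment matrix of the steps has a Laguerre characteristic polynomial, whatever the data. For linear regression with standard Gaussian covariates and Gaussian errors, ROSE is within a factor $1+\mathcal{O}(\eps^2)$ of the minimax bias. With the same covariates, a bounded parameter and small $\eps$, one simulated response per observation gives error $\mathcal{O}(\eps+\sqrt{p/n})$ in monotone regression models with misclassified or rounded responses.
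\end{abstract}

\section{Introduction}
\label{sec:intro}

The finite sample bias of a regular estimator disappears as the sample grows, but the bias caused by outliers does not. In the model of \cite{huber1964}, each observation comes from an arbitrary distribution with probability $\eps$. The worst-case bias over such contaminations then limits the accuracy of point estimates and of confidence regions, however large the sample is. For a univariate symmetric unimodal location model, Huber showed that the median minimizes this bias. The median is also simple to compute, and it requires no knowledge of $\eps$ or of the error distribution.

These properties have been hard to combine when the parameter dimension $p$ is large. \cite{zhang2022} proposed a convenient route to robust estimation through their Just Identified iNdirect Inference estimator (JINI). One starts from a naive statistic, such as a weighted likelihood estimator with no consistency correction, and matches it to the model by stochastic approximation. Their theory allows $p$ to diverge, but it concerns the bias on uncontaminated data. Under contamination, a naive statistic that is fixed in advance faces a known obstacle: estimators that behave locally like averages cannot have minimax bias in high dimensions \citep{he1993}.

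In this paper, we keep the naive statistic and the stochastic approximation, and we let the coordinate system of the statistic change at each step. We call the result the ROtating Sign Estimator (ROSE). For spherical unimodal location models, it attains the bias of the univariate median in every dimension and at every contamination level below one half.

\subsection{A Motivating Example}
\label{sec:example}

Consider the mean $\theta_0$ of a $\mathcal{N}(\theta_0,I_p)$ distribution. The influence function of a regular asymptotically linear estimator satisfies $\E\{{\rm IF}(z)(z-\theta_0)\T\}=I_p$. Taking traces gives $\sup_z\|{\rm IF}(z)\|\geq\sqrt p$, where $\|\cdot\|$ is the Euclidean norm. So the sensitivity to outliers of any such estimator, including a robust JINI of this kind, grows with the dimension.

Table~\ref{tab:bias} gives maximum biases for $p=45$, the dimension of the data example in \cite{zhang2022}. The coordinatewise median loses a factor $\sqrt p$. Tukey's median avoids this factor, but it has at least twice the smallest possible bias, breaks down at $\eps=1/3$ \citep{chen2002}, and is hard to compute. ROSE uses the same signs as the coordinatewise median, and it meets the lower bound.

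\begin{table}[tb]
\centering
\caption{Asymptotic maximum bias for a Gaussian mean with identity covariance and $p=45$. The entries are values of formulas, with $b(\eps)=\Phi^{-1}[1/\{2(1-\eps)\}]$ and $\Phi$ the standard normal distribution function.}
\label{tab:bias}
\medskip
\small
\begin{tabular}{llccccc}
\toprule
& Formula & $\eps=0.05$ & $0.1$ & $0.2$ & $0.3$ & $0.4$\\
\midrule
Coordinatewise median & $\sqrt p\,b(\eps)$ & 0.44 & 0.94 & 2.14 & 3.80 & 6.49\\
Tukey's median & $\Phi^{-1}[(1+\eps)/\{2(1-\eps)\}]$ & 0.13 & 0.28 & 0.67 & 1.47 & $\infty$\\
ROSE & $b(\eps)$ & 0.07 & 0.14 & 0.32 & 0.57 & 0.97\\
\midrule
Lower bound & $b(\eps)$ & 0.07 & 0.14 & 0.32 & 0.57 & 0.97\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results and Contributions}
\label{sec:contributions}

Our main result concerns location models whose error density is a nonincreasing function of the Euclidean norm. Let $b(\eps)$ be the maximum bias of the univariate median for one coordinate of the error. We show that, with probability at least $1-2e^{-t}$,
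\[
\|\wh\theta-\theta_0\|\leq b(\eps)+C\sqrt{\frac{p+t}{n}}
\qquad\text{whenever } n\geq C(p+t)\log(2p).
\]
This holds for every $\eps\leq\bar\eps$, where $\bar\eps<1/2$ is arbitrary. The constant $C$ depends only on $\bar\eps$ and on the marginal error distribution, which are also used to set the step sizes. No moments are needed, so multivariate Cauchy errors are allowed. The term $b(\eps)$ is a lower bound for every estimator, while ROSE needs one pass over the data and $\mathcal{O}(np^3)$ operations. When $p(\log n)^2/n\to0$, step sizes depending on $n$ and $p$ alone give error $b(\eps)+o_p(1)$ for every $\eps<1/2$ and every fixed marginal distribution. To our knowledge, no earlier estimator attains this bias with a sample size and a running time that are polynomial in both $p$ and the inverse of the excess error.

The analysis applies to any statistic made of $p$ signs that satisfies a drift condition, and we give two further applications, both with standard Gaussian covariates. In linear regression with Gaussian errors, the bias of ROSE exceeds the minimax bias by a factor of at most $1+\mathcal{O}(\eps^2)$, and by less than $0.6\%$ at $\eps=0.1$. In monotone single-index models with a bounded parameter, ROSE becomes an online iterative bootstrap, and its error is $\mathcal{O}(\eps+\sqrt{p/n})$ for small $\eps$. This covers misclassified logistic regression and rounded beta regression with known precision.

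\subsection{Related Work}
\label{sec:literature}

The lower bound that we attain comes from the two-point argument of \cite{huber1964}, extended to general models by \cite{he1993}. Minimum distance estimators match it up to a dimension-free factor \citep{donoho1988,he1993}. This factor is about two for Tukey's median at small $\eps$ \citep{chen2002}, for projection estimators of location \citep{adrover2002}, and for projection estimators of regression \citep{maronna1993}. These three estimators are affine equivariant, so they also handle an unknown scatter matrix, which we do not. They all optimize over every direction in $\R^p$. The minimax rate $\eps+\sqrt{p/n}$ for a Gaussian mean is due to \cite{chen2018}.

Polynomial-time methods for large $p$ began with \cite{dkk2016} and \cite{lai2016}. The closest result to ours is that of \cite{dkk2018}, who estimate a Gaussian mean within a factor approaching $\sqrt2$ of the minimax bias as $\eps\to0$. Their outliers may depend on the whole clean sample, whereas ours may depend only on the past. \cite{dkpp2023} obtain error $\mathcal{O}(\eps)$ for small $\eps$ in Gaussian location and regression, with almost linear running time, and they also give a streaming version for location. Their method is faster than ours, but its constant is unspecified. \cite{novikov2023} treat symmetric distributions without moments, also up to constant or logarithmic factors. \cite{chen2025} compute a list containing an arbitrarily accurate estimate of a Gaussian mean, at a cost whose exponent in $p$ grows with the accuracy. When clean observations can also be deleted, statistical query lower bounds indicate that even error $\mathcal{O}(\eps)$ is computationally out of reach \citep{dks2017}.

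Several of our ingredients are borrowed. Controlling outliers through the spectrum of a second moment matrix is the central idea of \cite{dkk2016} and \cite{lai2016}. \cite{bss2012} observed that repeatedly adding a vector with equal projections on all eigenvectors would generate Laguerre polynomials. They used this as a heuristic, because no such vector need be available in their problem. Sign vectors have exactly this property, and we bound the roots with their barrier method (see also \citealp{mss2015}). Coordinatewise medians in data-driven coordinates appear in \cite{chakraborty1996}, a recursive spatial median in \cite{cardot2013}, and coordinatewise steps in the eigenbasis of accumulated gradients in \cite{vyas2024}. The recursion is of the type introduced by \cite{robbins1951}, and its simulated version follows \cite{gourieroux1993}, \cite{kuk1995} and \cite{zhang2022}.

\subsection{Organization}

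Section~\ref{sec:def} defines ROSE. Section~\ref{sec:general} gives its properties for a general sign statistic. Section~\ref{sec:location} establishes the exact minimax bias for location, and Section~\ref{sec:regression} treats regression. Section~\ref{sec:conclusions} concludes. The assumptions are stated and discussed in Section~\ref{sec:conditions}, and all proofs are in the supplementary materials.

\section{Rotating Sign Estimator (ROSE)}
\label{sec:def}

We observe $z_1,\ldots,z_n$ and wish to estimate $\theta_0\in\R^p$. Each observation is drawn from $F_{\theta_0}$ with probability $1-\eps$ and is otherwise arbitrary. A \emph{sign statistic} is a rule
\[
\sigma(z,\theta,U)\in\{-1,1\}^p,
\]
defined for each observation $z$, candidate value $\theta\in\R^p$ and orthogonal matrix $U$ with columns $u_1,\ldots,u_p$. Its $j$th entry is a guess of the sign of $u_j\T(\theta_0-\theta)$. The rule may use fresh auxiliary randomness, such as data simulated under $\theta$. We set $\sign(0)=1$, and we write $\|\cdot\|$ for the operator norm of a matrix.

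A \emph{run} of size $N$ and length $\ell>0$ starts from a point $\theta^{(0)}$ and from $M_0=0\in\R^{p\times p}$. For $i=1,\ldots,N$, it takes an orthogonal matrix $U_i$ of eigenvectors of $M_{i-1}$, chosen measurably from the past, reads the next observation, and sets
\begin{equation}\label{eq:run}
\psi_i=U_i\,\sigma(z_i,\theta^{(i-1)},U_i),\qquad
\theta^{(i)}=\theta^{(i-1)}+\frac{\ell}{N}\,\psi_i,\qquad
M_i=M_{i-1}+\psi_i\psi_i\T .
\end{equation}

ROSE chains several runs with decreasing steps. It has three tuning constants: a slope $\kappa\in(0,1]$, a bound $D\geq2$ on the initial error, and a confidence parameter $t>0$. Let
\[
J=\lceil\log_2D\rceil,\qquad K=\Big\lceil\tfrac14\log_2\frac{n}{p+t}\Big\rceil .
\]
Starting from a point $\theta_{\rm init}$, we perform
\begin{enumerate}
\item for $j=J,J-1,\ldots,1$, a run of size $\lfloor n/(2J)\rfloor$ and length $2^{j+2}/\kappa$;
\item for $k=K,K-1,\ldots,1$, a run of size $\lfloor n/2^{k+1}\rfloor$ and length $4/\kappa$.
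\end{enumerate}
Each run uses new observations and starts where the previous one ended, so at most $n$ observations are used. The last iterate is ROSE, denoted by $\wh\theta$.

\begin{Remark}
Each step of \eqref{eq:run} needs one symmetric eigendecomposition, which we count as $\mathcal{O}(p^3)$ exact arithmetic operations. These decompositions can be done before seeing the data. Indeed, let $\Lambda_{i-1}$ be the diagonal matrix of ordered eigenvalues of $M_{i-1}$, order the columns of $U_i$ accordingly, and let $\sigma_i=U_i\T\psi_i$. We may take $U_{i+1}=U_i\diag(\sigma_i)R_i$, where $R_i$ diagonalizes $\Lambda_{i-1}+\mathbf{1}\mathbf{1}\T$. By Theorem~\ref{thm:spectrum} below, $R_i$ does not depend on the data.
\end{Remark}

\section{ROSE based on a General Sign Statistic}
\label{sec:general}

By construction, $\psi_i$ has squared projection one on every eigenvector of $M_{i-1}$. An observation can therefore turn the eigenvectors of $M_i$, but it has no influence on the eigenvalues.

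\begin{Theorem}
\label{thm:spectrum}
For every sign statistic, every sequence of observations and every $i\geq0$,
\[
\det(xI_p-M_i)=\Big(1-\frac{d}{dx}\Big)^ix^p
\qquad\text{and}\qquad
\|M_i-iI_p\|\leq2\sqrt{ip}+p .
\]
\end{Theorem}

The polynomial above is a multiple of the Laguerre polynomial $L_p^{(i-p)}$. Theorem~\ref{thm:spectrum} says that the steps are nearly isotropic once $i\gg p$, even if the observations are chosen by an adversary.

The following heuristic explains how isotropy limits the bias. Suppose that the iterates stay close to a point $\theta$, and write $\theta_0-\theta=rv$ with $\|v\|=1$. Let $\bar\psi$ be the average of the $\psi_i$. Theorem~\ref{thm:spectrum} gives
\begin{equation}\label{eq:heuristic}
1+v\T\bar\psi\approx\frac1N\sum_{i=1}^N\frac{(1+v\T\psi_i)^2}{2}.
\end{equation}
Every term on the right is nonnegative, so we obtain a lower bound by discarding the outliers. Suppose that each clean term has mean at least $1+H(r)$, as required by Assumption~\ref{as:drift}. Then $v\T\bar\psi$ is at least approximately
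\begin{equation}\label{eq:G}
G(r)=(1-\eps)H(r)-\eps .
\end{equation}
A single outlier can push with strength $\sqrt p$ against the direction $v$. Over a whole run, however, the outliers cost no more than they would in one dimension. The next theorem makes this precise while the iterates move.

\begin{Theorem}
\label{thm:run}
Suppose that Assumptions~\ref{as:huber} and \ref{as:drift} in Section~\ref{sec:conditions} hold. Consider a run of size $N\geq p+t$ and length $\ell$, where $t>0$. For any $\rho\geq0$ with $G(\rho)\geq0$, with probability at least $1-e^{-t}$,
\[
\|\theta^{(N)}-\theta_0\|\leq
\max\big\{\rho,\ \|\theta^{(0)}-\theta_0\|-\ell G(\rho)\big\}
+\Big(27+\frac{6L\ell}{1+\rho}\Big)\ell\sqrt{\frac{p+t}{N}},
\]
where $L$ is the constant in Assumption~\ref{as:drift}.
\end{Theorem}

A run thus moves towards $\theta_0$ wherever $G$ is positive. Assumption~\ref{as:slope} provides a radius $b$ beyond which this is the case, and the successive runs bring the error down to that radius.

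\begin{Theorem}
\label{thm:rose}
Suppose that Assumptions~\ref{as:huber}, \ref{as:drift} and \ref{as:slope} in Section~\ref{sec:conditions} hold and that $\|\theta_{\rm init}-\theta_0\|\leq D$. Let $\Gamma=\kappa^{-1}(1+L/\kappa)$. There is an absolute constant $C$ such that, if $n\geq C\Gamma^4J(p+t+\log J)$, then with probability at least $1-e^{-t}$,
\[
\|\wh\theta-\theta_0\|\leq b+C\Gamma\sqrt{\frac{p+t}{n}} .
\]
\end{Theorem}

The radius $b$ enters with coefficient one, and ROSE does not need its value. A conservative choice of $\kappa$ or $D$ affects only the remainder and the required sample size. The absolute constant given by our proof is large, and we have not tried to optimize it.

\section{ROSE for Spherical Location Models}
\label{sec:location}

In this section, $F_{\theta_0}$ is the distribution of $\theta_0+Z$, where $Z$ has a density that is a nonincreasing function of the Euclidean norm. We call this a spherical unimodal location model. The function $H(r)=\pr(|Z_1|\leq r)$ is then continuous and concave on $[0,\infty)$. For $0\leq\eps<1/2$, we define $b(\eps)$ and $\kappa(\eps)>0$ by
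\[
H\{b(\eps)\}=\frac{\eps}{1-\eps},\qquad
\kappa(\eps)=(1-\eps)\big[H\{b(\eps)+1\}-H\{b(\eps)\}\big].
\]
The number $b(\eps)$ is the maximum bias of the univariate median at the distribution of $Z_1$. We use the sign statistic
\begin{equation}\label{eq:loc}
\sigma_j(z,\theta,U)=\sign\{u_j\T(z-\theta)\},\qquad j=1,\ldots,p .
\end{equation}
For $\theta_{\rm init}$ we take the coordinatewise median of the first $n_0=\lceil2\kappa^{-2}\{t+\log(2p)\}\rceil$ observations, and we compute ROSE from the other $n-n_0$.

\begin{Theorem}
\label{thm:location}
Consider a spherical unimodal location model in any dimension, under Assumption~\ref{as:huber} in Section~\ref{sec:conditions}.
\begin{enumerate}
\item Suppose that $\kappa\leq\kappa(\eps)$ and $D\geq\{b(\eps)+1\}\sqrt p$. There is an absolute constant $C$ such that, if $n\geq C\kappa^{-4}J(p+t+\log J)$, then with probability at least $1-2e^{-t}$,
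\[
\|\wh\theta-\theta_0\|\leq b(\eps)+\frac{C}{\kappa}\sqrt{\frac{p+t}{n}} .
\]
\item For every $n$ and every estimator, there are a value $\theta_0$ and a fixed outlier distribution under which the error is at least $b(\eps)$ with probability at least $1/2$.
\end{enumerate}
\end{Theorem}

The second part is the classical lower bound, which we include for completeness. The first part shows that it is attained. Since $b(\eps)$ increases and $\kappa(\eps)$ decreases with $\eps$, tuning constants chosen for some $\bar\eps<1/2$ are valid for all $\eps\leq\bar\eps$, and the bound involves the actual $\eps$. Taking $\kappa=\kappa(\bar\eps)$ and $D=2\{b(\bar\eps)+1\}\sqrt p$ gives the statement in Section~\ref{sec:contributions}. For Gaussian errors, a term of order $\sqrt{p/n}$ is necessary even when $\eps=0$.

The dependence of the tuning on $\bar\eps$ and $H$ can be removed at the price of a slower remainder.

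\begin{Corollary}
\label{cor:universal}
Let $n\to\infty$ with $p(\log n)^2/n\to0$, and take
\[
D=n,\qquad t=\log n,\qquad \kappa=\min\big[1,\{p(\log n)^2/n\}^{1/5}\big].
\]
Consider any sequence of spherical unimodal location models whose function $H$ does not depend on $n$, and any fixed $\eps<1/2$. For every $x>0$,
\[
\pr\big\{\|\wh\theta-\theta_0\|>b(\eps)+x\big\}\to0,
\]
uniformly over $\theta_0\in\R^p$ and over all outliers allowed by Assumption~\ref{as:huber}.
\end{Corollary}

Corollary~\ref{cor:universal} is a multivariate counterpart of Huber's theorem on the median. One estimator is asymptotically minimax for all contamination levels and all these error distributions at once. It covers every spherical unimodal model when $p$ is fixed, as well as Gaussian and Student errors when $p$ diverges.

\begin{Remark}
Minimax bias can be combined with efficient inference on clean data. Let $\widetilde\theta$ be any estimator, such as the maximum likelihood estimator or a JINI, whose error is $\mathcal{O}_p(\sqrt{p/n})$ when $\eps=0$. In the setting of Corollary~\ref{cor:universal}, project $\widetilde\theta$ onto the ball of radius $\kappa$ around $\wh\theta$. The projection has the same asymptotic bias bound as ROSE because $\kappa\to0$. When $\eps=0$, both estimators have error $o_p(\kappa)$. The projection then equals $\widetilde\theta$ with probability tending to one, and so it has the same limit distributions.
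\end{Remark}

\section{Extensions to Regression Settings}
\label{sec:regression}

We now let $z=(x,y)$, with $x\sim\mathcal{N}(0,I_p)$ for clean observations. Outliers are arbitrary in both $x$ and $y$, so they may be leverage points.

\subsection{Linear Regression}

Suppose that $y=x\T\theta_0+se$, where $s>0$ and $e\sim\mathcal{N}(0,1)$ is independent of $x$. We use
\begin{equation}\label{eq:lin}
\sigma_j(z,\theta,U)=\sign(u_j\T x)\,\sign(y-x\T\theta).
\end{equation}

\begin{Theorem}
\label{thm:linear}
Let $a=\pi\eps/\{2(1-\eps)\}$ and suppose that $a<1$, that is, $\eps<2/(\pi+2)$. The statistic \eqref{eq:lin} satisfies Assumptions~\ref{as:drift} and \ref{as:slope} with
\[
H(r)=\frac{2r}{\pi\sqrt{s^2+r^2}},\qquad L=\max(1,1/s),\qquad b=\frac{sa}{\sqrt{1-a^2}},
\]
and any $0<\kappa\leq G(b+1)$. Hence Theorem~\ref{thm:rose} applies with this $b$. Conversely, every estimator has error at least $s\tan a$ with probability at least $1/2$, for some $\theta_0$ of norm $s\tan a$ and some fixed outlier distribution.
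\end{Theorem}

The ratio of $b$ to the lower bound is $1+a^2/6+\mathcal{O}(a^4)$, whatever the dimension. It is below $1.006$ at $\eps=0.1$ and below $1.031$ at $\eps=0.2$. Unlike Theorem~\ref{thm:location}, this result leaves a gap between the two bounds.

\subsection{Regression with Misclassified or Rounded Responses}

For the data features studied by \cite{zhang2022}, the sign of a residual no longer has mean zero at $\theta_0$. As in their approach, simulation supplies the missing correction. Suppose that the conditional distribution of $y$ depends on $x$ and $\theta$ only through $x\T\theta$, and that we can simulate from it. Choose a function $T$ with values in $[0,1]$, and let $m(x\T\theta)$ be the conditional mean of $T(y)$ under $\theta$.

Given $(x,y)$ and the current value $\theta$, we simulate one response $y^*$ at $x$ under $\theta$. We draw a random sign $S$ with mean $T(y)-T(y^*)$ and independent standard normal variables $e_1,\ldots,e_p$. For a constant $\tau\in(0,1)$, we set
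\begin{equation}\label{eq:sim}
\sigma_j(z,\theta,U)=S\,\sign\big(\tau\,u_j\T x+\sqrt{1-\tau^2}\,e_j\big).
\end{equation}
The recursion never evaluates the likelihood or the function $m$.

\begin{Theorem}
\label{thm:simulated}
Suppose that Assumptions~\ref{as:huber} and \ref{as:index} in Section~\ref{sec:conditions} hold, and that $\|\theta_0\|\leq R$. There are positive constants $\tau,\kappa,c,C$, depending only on $m$ and $R$, with the following property. If $\eps\leq c$ and $n\geq C(p+t)$, then ROSE based on \eqref{eq:sim}, with $\theta_{\rm init}=0$ and $D=\max(2,R)$, satisfies
\[
\|\wh\theta-\theta_0\|\leq C\Big(\eps+\sqrt{\frac{p+t}{n}}\Big)
\]
with probability at least $1-e^{-t}$.
\end{Theorem}

So a simulation-based estimator can correct a known data feature and resist arbitrary outliers at the same time, with a contamination bias that does not grow with $p$. We make no claim that the constant is sharp in this case.

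\section{Conclusions}
\label{sec:conclusions}

For spherical unimodal location models under Huber contamination, neither a large dimension nor a polynomial computing budget increases the minimax bias. It equals that of the univariate median, and a one-pass recursion attains it from a nearly linear number of observations. The only change from a recursive coordinatewise median is that the signs are taken in the eigenbasis of the past steps.

Our results are theoretical, and we have not studied the numerical performance of ROSE. They assume that the shape of the errors, or the covariance of the covariates, is known and has been standardized. It would be valuable to allow an unknown scatter matrix, to close the remaining gap in linear regression, and to reduce the cost of each step.

\section{Technical Conditions}
\label{sec:conditions}

\begin{Assumption}
\label{as:huber}
For some $\eps\in[0,1/2)$, there are unobserved indicators $I_1,\ldots,I_n$ such that, conditionally on everything before step $i$, we have $I_i=1$ with probability $1-\eps$, and $z_i\sim F_{\theta_0}$ given $I_i=1$. When $I_i=0$, the observation $z_i$ is arbitrary. The auxiliary randomness of step $i$ is independent of $(I_i,z_i)$ and of the past.
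\end{Assumption}

Assumption~\ref{as:huber} includes independent sampling from $(1-\eps)F_{\theta_0}+\eps Q$ for any $Q$. It also lets each outlier depend on $\theta_0$, on the earlier data and on the current basis $U_i$.

\begin{Assumption}
\label{as:drift}
There are a nondecreasing function $H:[0,\infty)\to[0,1]$ and a constant $L\geq0$ with the following property. Let $\theta\in\R^p$, $r=\|\theta_0-\theta\|$ and $0\leq\delta<r$. Let $U$ be orthogonal, and let $w$ be a unit vector such that
\begin{equation}\label{eq:aligned}
u_j\T(\theta_0-\theta)=\mu_jw_j\quad\text{with}\quad|\mu_j-r|\leq\delta,\qquad j=1,\ldots,p .
\end{equation}
Let $Y=1+w\T\sigma(z,\theta,U)$ with $z\sim F_{\theta_0}$. Then there is a random variable $\xi$, a measurable function of $z,\theta,U,w$ and the auxiliary randomness, such that
\[
0\leq\xi\leq\frac{Y^2}{2},\qquad
\E(\xi)\geq1+H(r-\delta)-\frac{L\delta}{1+r},\qquad
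\E(\xi^2)\leq16 .
\]
\end{Assumption}

Assumption~\ref{as:drift} bounds the clean terms in \eqref{eq:heuristic} from below. The variable $\xi$ ensures that their mean is not carried by rare events. By \eqref{eq:aligned}, the bound is needed only when $w$ and $U\T(\theta_0-\theta)$ have the same signs in every coordinate. This restriction is what allows $L=0$ for location.

\begin{Assumption}
\label{as:slope}
There is $b\geq0$ such that the function $G$ in \eqref{eq:G} and the tuning constant $\kappa$ satisfy $G(b+x)\geq\kappa\min(x,1)$ for all $x\geq0$.
\end{Assumption}

If $H$ is concave and $G(b)=0$, then Assumption~\ref{as:slope} holds for every $0<\kappa\leq G(b+1)$. We verify Assumptions~\ref{as:drift} and \ref{as:slope} for each model in the paper.

\begin{Assumption}
\label{as:index}
The function $m:\R\to[0,1]$ is continuously differentiable, and $m'$ is positive and bounded.
\end{Assumption}

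Assumption~\ref{as:index} is used only in Theorem~\ref{thm:simulated}. For logistic regression with known misclassification rates satisfying $\alpha_0+\alpha_1<1$, it holds with $T(y)=y$, because $m(u)=\alpha_0+(1-\alpha_0-\alpha_1)/(1+e^{-u})$. It also holds with $T(y)=y$ when $y$ is a beta variable $\widetilde y$, with mean $\mu=1/(1+e^{-u})$ and known precision $\phi$, rounded to the nearest tenth. In that case $m'(u)=\phi\mu(1-\mu)\cov(y,\logit\widetilde y)$. This is positive because both variables are nondecreasing and nonconstant in $\widetilde y$. It is bounded because $\var(\logit\widetilde y)$ is the sum of the trigamma function at $\mu\phi$ and at $(1-\mu)\phi$, and the trigamma function at $x$ is at most $x^{-1}+x^{-2}$.

\newpage
\appendix
\centerline{\Large\sc Supplementary Materials}

\section{Proof of Theorem~\ref{thm:spectrum}}

\begin{proof}
Let $P$ and $Q$ be the characteristic polynomials of $M_{i-1}$ and $M_i$. Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $M_{i-1}$ associated with the columns $u_1,\ldots,u_p$ of $U_i$. Since $(u_j\T\psi_i)^2=1$ for every $j$, the matrix determinant lemma gives
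\[
Q(x)=P(x)\Big\{1-\sum_{j=1}^p\frac{(u_j\T\psi_i)^2}{x-\lambda_j}\Big\}=P(x)-P'(x).
\]
The first claim follows by induction. For the second claim, we may assume $i\geq1$, and we use the barrier method of \cite{bss2012}.

\emph{Largest eigenvalue.} Fix $a\in(0,1)$ and let $f(x)=\sum_j(x-\lambda_j)^{-1}=P'(x)/P(x)$. Suppose that $x$ is above the roots of $P$ and that $f(x)\leq a$. Then $Q=P(1-f)$ is positive on $[x,\infty)$, so $x'=x+1/(1-a)$ is above the roots of $Q$. The function $f$ is decreasing and convex on $[x,\infty)$, and hence
\[
\frac{Q'(x')}{Q(x')}=f(x')-\frac{f'(x')}{1-f(x')}\leq f(x')-(x'-x)f'(x')\leq f(x)\leq a .
\]
Starting from $M_0=0$ and $x=p/a$, induction gives $\lambda_{\max}(M_i)\leq p/a+i/(1-a)$. The minimum over $a$ is $(\sqrt i+\sqrt p)^2$.

\emph{Smallest eigenvalue.} Fix $a>0$ and let $g(x)=\sum_j(\lambda_j-x)^{-1}=-P'(x)/P(x)$. Suppose that $x$ is below the roots of $P$ and that $g(x)\leq a$. Then every $\lambda_j$ is at least $x+1/a$. So $x'=x+1/(1+a)$ is below the roots of $P$, and also below those of $Q$ because $M_i-M_{i-1}$ is positive semidefinite. From $Q=P(1+g)$ we have
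\begin{equation}\label{eq:lower}
-\frac{Q'(x')}{Q(x')}=g(x')-\frac{g'(x')}{1+g(x')} .
\end{equation}
We claim that \eqref{eq:lower} is at most $a$. This is clear if $g(x')\leq a$, so suppose that $g(x')>a$. The Cauchy--Schwarz inequality gives $2(g')^2\leq gg''$, so $1/g$ is concave below the roots of $P$. Therefore
\[
\frac1a\leq\frac1{g(x)}\leq\frac1{g(x')}+\frac{g'(x')}{(1+a)g(x')^2},
\]
which yields
\[
g'(x')\geq\frac{1+a}{a}\,g(x')\{g(x')-a\}\geq\{1+g(x')\}\{g(x')-a\}.
\]
This proves the claim. Starting from $x=-p/a$, induction gives
\[
\lambda_{\min}(M_i)\geq\frac{i}{1+a}-\frac pa\geq i-ia-\frac pa .
\]
The choice $a=\sqrt{p/i}$ gives $\lambda_{\min}(M_i)\geq i-2\sqrt{ip}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:run}}

\begin{proof}
We write
\[
\gamma=\frac\ell N,\qquad \eta=\sqrt{\frac{p+t}{N}}\leq1,\qquad h=3\ell\eta,
\]
and we let $\Delta_i=\theta_0-\theta^{(i)}$, $r_i=\|\Delta_i\|$ and $X_i=M_i-iI_p$. Since $p\leq N$, Theorem~\ref{thm:spectrum} gives $\gamma\|X_i\|\leq3\gamma\sqrt{Np}\leq h$ for all $i\leq N$.

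\emph{Step 1: a corrected distance.} Define
\[
q_i(u)=u\T\Delta_i-\frac\gamma2u\T X_iu,\qquad V_i=\max_{\|u\|=1}q_i(u).
\]
Then $|V_i-r_i|\leq h/2$. We have $\Delta_i=\Delta_{i-1}-\gamma\psi_i$ and $X_i=X_{i-1}+\psi_i\psi_i\T-I_p$. So every unit vector $u$ satisfies
\begin{equation}\label{eq:q}
q_i(u)=q_{i-1}(u)+\gamma-\frac\gamma2(1+u\T\psi_i)^2 .
\end{equation}
In particular, whatever the observation $z_i$,
\begin{equation}\label{eq:always}
V_i\leq V_{i-1}+\gamma .
\end{equation}

\emph{Step 2: the decrease far from $\theta_0$.} We call step $i$ \emph{active} if $r_{i-1}\geq\rho+3h$. This event is determined by the past. Consider an active step, and write $r=r_{i-1}$ and $B_\mu=\mu I_p+\gamma X_{i-1}$. For $\mu\in[r-h,r+h]$, the eigenvalues of $B_\mu$ lie in $[r-2h,r+2h]$, so they are at least $h$. They are all at most $r$ when $\mu=r-h$, and all at least $r$ when $\mu=r+h$. By continuity, there is a $\mu$ in this interval for which $v=B_\mu^{-1}\Delta_{i-1}$ is a unit vector. It is unique because $\|B_\mu^{-1}\Delta_{i-1}\|$ is strictly decreasing in $\mu$. Write $B=B_\mu$. For every unit vector $u$,
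\[
q_{i-1}(u)=u\T Bv-\frac12u\T Bu+\frac\mu2=\frac{\mu+v\T Bv}{2}-\frac12(u-v)\T B(u-v).
\]
Hence $V_{i-1}=(\mu+v\T Bv)/2$. Let $Y_i=1+v\T\psi_i$. We substitute this expression in \eqref{eq:q} and let $d=u-v$ range over all of $\R^p$, which gives
\[
V_i\leq V_{i-1}+\gamma-\frac12\min_{d\in\R^p}\big\{d\T Bd+\gamma(Y_i+d\T\psi_i)^2\big\}
=V_{i-1}+\gamma-\frac{\gamma Y_i^2}{2(1+\gamma\psi_i\T B^{-1}\psi_i)} .
\]
Since $\|\psi_i\|^2=p$, we have $\gamma\psi_i\T B^{-1}\psi_i\leq\gamma p/h\leq\eta$. Therefore
\begin{equation}\label{eq:active}
V_i\leq V_{i-1}+\gamma-\gamma(1-\eta)\frac{Y_i^2}{2}.
\end{equation}

\emph{Step 3: the drift.} The columns of $U_i$ are eigenvectors of $B$. So $w=U_i\T v$ satisfies \eqref{eq:aligned} with $\theta=\theta^{(i-1)}$, $U=U_i$ and $\delta=2h<r$, the $\mu_j$ being the eigenvalues of $B$. Moreover, $w$ is determined by the past and $Y_i=1+w\T\sigma(z_i,\theta^{(i-1)},U_i)$. Let $\xi_i$ be the variable of Assumption~\ref{as:drift} if $I_i=1$, and let $\xi_i=0$ otherwise. Write $\E_{i-1}$ for expectation given the past. Then $0\leq\xi_i\leq Y_i^2/2$ and $\E_{i-1}(\xi_i^2)\leq16$. Since $r-\delta\geq\rho$, we also have
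\[
4\geq\E_{i-1}(\xi_i)\geq(1-\eps)\{1+H(\rho)\}-\frac{2Lh}{1+\rho}=1+G(\rho)-\frac{2Lh}{1+\rho}.
\]
Let $\zeta_i=\E_{i-1}(\xi_i)-\xi_i$ on active steps and $\zeta_i=0$ otherwise. These are martingale differences with $\zeta_i\leq4$ and $\E_{i-1}(\zeta_i^2)\leq16$. By \eqref{eq:active}, every active step satisfies
\begin{equation}\label{eq:drift}
V_i-V_{i-1}\leq\gamma\Big\{-G(\rho)+4\eta+\frac{2Lh}{1+\rho}+(1-\eta)\zeta_i\Big\}.
\end{equation}

\emph{Step 4: the fluctuations.} Let $W_i=\max_{0\leq k\leq i}\sum_{k<j\leq i}\zeta_j$, so that $W_0=0$ and $W_i=\max(W_{i-1}+\zeta_i,0)$. Let $\lambda=\eta/4\leq1/4$ and $\varphi(x)=\cosh\{\lambda\max(x,0)\}$. The function $\varphi$ has a locally Lipschitz derivative. For $x\geq0$, it satisfies $\varphi''\leq\lambda^2e^{4\lambda}\varphi(x)$ almost everywhere on $(-\infty,x+4]$. Taylor's formula gives
\[
\E_{i-1}\{\varphi(W_i)\}=\E_{i-1}\{\varphi(W_{i-1}+\zeta_i)\}\leq(1+8e\lambda^2)\varphi(W_{i-1}).
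\]
Thus $\E\{\varphi(W_N)\}\leq\exp(8e\lambda^2N)=\exp\{e(p+t)/2\}$. By Markov's inequality,
\[
\pr(W_N>10N\eta)\leq2\exp\Big\{\frac{e-5}{2}(p+t)\Big\}\leq2e^{-p-t}\leq e^{-t}.
\]

\emph{Step 5: conclusion.} Suppose that $W_N\leq10N\eta$. Let $k$ be the last inactive step, with $k=0$ if all steps are active. Summing \eqref{eq:drift} over $k<i\leq N$ gives
\[
V_N\leq V_k-(N-k)\gamma G(\rho)+\Big(14+\frac{6L\ell}{1+\rho}\Big)\ell\eta .
\]
If $k=0$, the first two terms on the right add up to at most $r_0+h/2-\ell G(\rho)$. If $k\geq1$, then \eqref{eq:always} and $G(\rho)\geq0$ show that they add up to at most $V_{k-1}+\gamma\leq\rho+7h/2+\gamma$. Finally, $r_N\leq V_N+h/2$ and $4h+\gamma\leq13\ell\eta$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rose}}

\begin{proof}
Let $A=(4/\kappa)(27+96L/\kappa)$, so that $1\leq A\leq384\Gamma$, and let $\eta=\sqrt{(p+t)/n}$. We show that the error is at most $b+13A\eta$ with probability at least $1-e^{-t}$, provided that
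\begin{equation}\label{eq:n}
n\geq(8A)^4J(p+t+\log J).
\end{equation}

Consider a run that starts within distance $b+x$ of $\theta_0$, where $x>0$, and that has size $N\geq p+t'$ and length $\ell=4\max(x,1)/\kappa$. Take $\rho=b+x/4$. Assumption~\ref{as:slope} gives $G(\rho)\geq\kappa\min(x,1)/4$, and so $\ell G(\rho)\geq x$. Also $\ell/(1+\rho)\leq16/\kappa$. We apply Theorem~\ref{thm:run} conditionally on the earlier runs. With probability at least $1-e^{-t'}$, the run ends within distance
\begin{equation}\label{eq:contract}
b+\frac x4+A\max(x,1)\sqrt{\frac{p+t'}{N}}
\end{equation}
of $\theta_0$.

For the first $J$ runs, take $t'=t+\log(2J)$. Their size is at least $n/(4J)$, so \eqref{eq:n} gives $A\sqrt{(p+t')/N}\leq1/4$. By \eqref{eq:contract} with $x=2^j$, the run indexed by $j$ improves the bound $b+2^j$ to $b+2^{j-1}$. Since $D\leq2^J$, these runs end within distance $b+1$ of $\theta_0$, except with probability at most $e^{-t}/2$.

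For the later run indexed by $k$, take $t'=t+2k$. By the definition of $K$, we have $4^{-K}\leq\eta$ and $2^K\leq2\eta^{-1/2}$. In particular $2^{K+1}\leq4n^{1/4}\leq n$, so the size $N_k$ of this run is at least $n/2^{k+2}$. Using $1+2k\leq3\cdot2^{k-1}$ and \eqref{eq:n}, we obtain
\[
\sqrt{\frac{p+t+2k}{N_k}}\leq\eta\sqrt{(1+2k)2^{k+2}}\leq3\cdot2^k\eta\leq6\sqrt\eta\leq\frac{3}{4A}.
\]
Define $x_K=1$ and $x_{k-1}=x_k/4+3A2^k\eta$. The last display shows that every $x_k$ is at most one, so $4/\kappa$ is the length required for \eqref{eq:contract}. Hence the run indexed by $k$ improves the bound $b+x_k$ to $b+x_{k-1}$. The total failure probability of these runs is at most $\sum_{k\geq1}e^{-t-2k}\leq e^{-t}/2$, and
\[
x_0=4^{-K}+3A\eta\sum_{k=1}^K2^k4^{-(k-1)}\leq\eta+12A\eta\leq13A\eta .\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:location} and Corollary~\ref{cor:universal}}
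\label{sec:pf:location}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
\emph{Verification of Assumption~\ref{as:drift} with $L=0$.} Take $\theta,U,w,r,\delta$ as in that assumption. Since $U\T Z$ has the same distribution as $Z$, we may write $\sigma_j=\sign(Z_j+\mu_jw_j)$, where $\mu_j\geq r-\delta>0$. Let $\mathcal{A}$ be the $\sigma$-field generated by $|Z_1|,\ldots,|Z_p|$. Given $\mathcal{A}$, the signs of the $Z_j$ are independent and uniform. Define
\[
\mathcal{J}=\{j:|Z_j|<\mu_j|w_j|\},\qquad A=\sum_{j\in\mathcal{J}}|w_j| .
\]
For $j\in\mathcal{J}$ we have $w_j\sigma_j=|w_j|$. For the other indices we have $\sigma_j=\sign(Z_j)$ almost surely. Thus $Y=1+A+\sum_{j\notin\mathcal{J}}w_j\sign(Z_j)$. Let $\nu=\sum_{j\notin\mathcal{J}}w_j^2$ and note that $\nu\geq1-A^2$. Then
\begin{align}
\E(Y^2\mid\mathcal{A})&=(1+A)^2+\nu\geq2(1+A),\label{eq:Y2}\\
\E(Y^4\mid\mathcal{A})&\leq(1+A)^4+6(1+A)^2\nu+3\nu^2\leq3\{\E(Y^2\mid\mathcal{A})\}^2.\label{eq:Y4}
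\end{align}
The density of $Z_1$ is symmetric and nonincreasing on $[0,\infty)$, so $H$ is concave with $H(0)=0$. Since $|w_j|\leq1$, it follows that
\begin{equation}\label{eq:EA}
\E(A)=\sum_{j=1}^p|w_j|H(\mu_j|w_j|)\geq\sum_{j=1}^pw_j^2H(r-\delta)=H(r-\delta).
\end{equation}
If $p\leq2$, we take $\xi=Y^2/2$. It is at most $(1+\sqrt2)^2/2<4$, and \eqref{eq:Y2} and \eqref{eq:EA} give the required mean.

Suppose that $p\geq3$, and condition on $R=\|Z\|$, which is $\mathcal{A}$-measurable. Then $Z$ is uniform on a sphere, and $Z_1$ has a density proportional to $(R^2-x^2)^{(p-3)/2}$ on $(-R,R)$. So $H_R(x)=\pr(|Z_1|\leq x\mid R)$ is concave, and the argument of \eqref{eq:EA} gives
\[
a_R:=\E(A\mid R)\geq H_R(r-\delta).
\]
For $j\neq k$, we can write $Z_k^2=(R^2-Z_j^2)\beta$, where $\beta$ is independent of $(R,Z_j)$. The conditional probability of $k\in\mathcal{J}$ given $(R,Z_j)$ is therefore nondecreasing in $|Z_j|$, while the indicator of $j\in\mathcal{J}$ is nonincreasing in $|Z_j|$. The two indicators thus have nonpositive covariance given $R$, and so $\E(A^2\mid R)\leq1+a_R^2$. Let
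\[
A'=\frac{A}{\max(1,a_R)},\qquad \xi=\frac{(1+A')\,Y^2}{\E(Y^2\mid\mathcal{A})} .
\]
We have $0\leq A'\leq A$, $\E(A'\mid R)=\min(a_R,1)\geq H_R(r-\delta)$ and $\E\{(A')^2\mid R\}\leq2$. By \eqref{eq:Y2}, $0\leq\xi\leq Y^2/2$. Moreover, $\E(\xi)=1+\E(A')\geq1+H(r-\delta)$. By \eqref{eq:Y4}, $\E(\xi^2)\leq3\E\{(1+A')^2\}\leq15$. This verifies Assumption~\ref{as:drift}.

\emph{First result.} Let $b=b(\eps)$. We have $G(b)=0$ and $G(b+1)=\kappa(\eps)$. The latter is positive because $H$ is concave, tends to one, and satisfies $H(b)<1$. Since $\kappa\leq\kappa(\eps)$, Assumption~\ref{as:slope} holds by concavity.

It remains to control $\theta_{\rm init}$. Fix a coordinate $j$. Given the past, the event that $I_i=1$ and $z_{ij}-\theta_{0j}\leq b+1$ has probability
\[
(1-\eps)\frac{1+H(b+1)}{2}=\frac{1+\kappa(\eps)}{2}\geq\frac{1+\kappa}{2}.
\]
By Hoeffding's inequality, more than half of the first $n_0$ such events occur, except with probability at most $\exp(-n_0\kappa^2/2)\leq e^{-t}/(2p)$. The same holds for the lower tail. A union bound gives $\|\theta_{\rm init}-\theta_0\|\leq(b+1)\sqrt p\leq D$ with probability at least $1-e^{-t}$. For $C$ large enough, the condition on $n$ implies $n_0\leq n/2$. Theorem~\ref{thm:rose}, applied to the remaining observations with $\Gamma=1/\kappa$, gives the result.

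\emph{Second result.} We recall the argument of \cite{huber1964} and \cite{he1993}. Suppose that $F_{\theta_+}$ and $F_{\theta_-}$ have densities $f_+$ and $f_-$ and are at total variation distance $\eps/(1-\eps)$. Then $(1-\eps)\max(f_+,f_-)$ integrates to one, so it is an $\eps$-contamination of both distributions. Any estimate is at distance at least $\|\theta_+-\theta_-\|/2$ from one of the two parameters. Under this common distribution, one of these two events has probability at least $1/2$.

Take $\theta_\pm=\pm(b,0,\ldots,0)\T$. Since the error density is a nonincreasing function of the norm, $f_+\geq f_-$ where the first coordinate is positive and $f_+\leq f_-$ elsewhere. The total variation distance is therefore $\pr(Z_1>-b)-\pr(Z_1>b)=H(b)=\eps/(1-\eps)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
We have $\kappa\to0$. For large $n$, it follows that $\kappa\leq\kappa(\eps)$ and $D=n\geq\{b(\eps)+1\}\sqrt p$. Also $J(p+t+\log J)=\mathcal{O}\{p(\log n)^2\}=\mathcal{O}(n\kappa^5)$, so the sample size condition of Theorem~\ref{thm:location} eventually holds. The remainder in that theorem is $\mathcal{O}(\kappa^{3/2})$ and the failure probability is at most $2/n$. Neither depends on $\theta_0$ or on the outliers.
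\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Take $\theta,U,w,r,\delta$ as in Assumption~\ref{as:drift}, and let $\xi=Y^2/2$. Up to a common sign, the $\sigma_j$ are independent uniform signs. Hence $\E\{(w\T\sigma)^2\}=1$ and $\E\{(w\T\sigma)^4\}\leq3$, which give
\begin{equation}\label{eq:xi}
\E(\xi)=1+\E(w\T\sigma),\qquad \E(\xi^2)\leq\frac{(1+3^{1/4})^4}{4}\leq16 .
\end{equation}
The variables $u_j\T x$ and $y-x\T\theta$ are centered and jointly normal, with correlation $\mu_jw_j/\sqrt{s^2+r^2}$. By Sheppard's formula and the inequality $|\arcsin u|\geq|u|$,
\[
\E(w\T\sigma)=\frac2\pi\sum_{j=1}^pw_j\arcsin\Big(\frac{\mu_jw_j}{\sqrt{s^2+r^2}}\Big)
\geq\frac{2(r-\delta)}{\pi\sqrt{s^2+r^2}}
\geq H(r)-\frac{\delta}{s+r}\geq H(r-\delta)-\frac{L\delta}{1+r}.
\]
This verifies Assumption~\ref{as:drift}. The function $H$ is concave and strictly increasing, and $H(b)=2a/\pi=\eps/(1-\eps)$. So $G(b)=0<G(b+1)$, and Assumption~\ref{as:slope} follows.

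For the lower bound, take $\theta_\pm=\pm(r,0,\ldots,0)\T$ with $r=s\tan a$. We have $f_+\geq f_-$ where $x_1y>0$ and $f_+\leq f_-$ elsewhere. By Sheppard's formula, the total variation distance is
\[
\E_{\theta_+}\{\sign(x_1y)\}=\frac2\pi\arcsin\Big(\frac{r}{\sqrt{s^2+r^2}}\Big)=\frac{2a}{\pi}=\frac{\eps}{1-\eps}.
\]
The two-point argument in Section~\ref{sec:pf:location} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:simulated}}

\begin{proof}
Define
\[
c_0=\frac12\min_{|u|\leq4(R+1)}m'(u),\qquad
c_1=\max\Big\{1,\sup_um'(u)\Big\},\qquad
\tau=\Big(\frac{c_0}{4c_1}\Big)^{1/2},\qquad
h_0=\frac{\tau c_0}{2}.
\]
Since $m$ takes values in $[0,1]$, the numbers $c_0$, $\tau$ and $h_0$ lie in $(0,1)$.

Take $\theta,U,w,r,\delta$ as in Assumption~\ref{as:drift}, and let $\xi=Y^2/2$. The variables $\tau u_j\T x+\sqrt{1-\tau^2}\,e_j$ are independent and standard normal, so \eqref{eq:xi} holds again. Write $\theta_0-\theta=rv$ and $q(x)=m(x\T\theta_0)-m(x\T\theta)$. Given $x$, the sign $S$ has mean $q(x)$ and is independent of the $e_j$. Therefore
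\[
\E(\sigma_j\mid x)=q(x)\,k(u_j\T x),\qquad\text{where}\quad k(u)=\E\big\{\sign\big(\tau u+\sqrt{1-\tau^2}\,e_1\big)\big\}.
\]
Let $\|\cdot\|_{L^2}$ denote the $L^2$ norm under the standard normal distribution. The sign function has norm one, and its Hermite expansion contains only odd degrees, with linear term $\sqrt{2/\pi}\,u$. By Mehler's formula, the term of degree $d$ in $k$ is $\tau^d$ times the corresponding term in the sign function. So $k(u)=\sqrt{2/\pi}\,\tau u+k_3(u)$, where $k_3$ is odd and $\|k_3\|_{L^2}\leq\tau^3$. The variables $k_3(u_j\T x)$ are independent and centered, and hence $\sum_jw_jk_3(u_j\T x)$ has $L^2$ norm at most $\tau^3$. In addition, \eqref{eq:aligned} gives $\|Uw-v\|\leq\delta/r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:simdrift}
\E(w\T\sigma)\geq\sqrt{2/\pi}\,\tau\,\E\{q(x)\,v\T x\}-\Big(\tau^3+\frac\delta r\Big)\|q\|_{L^2}.
\end{equation}
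We have $\|q\|_{L^2}\leq c_1\min(r,1)$. Moreover,
\[
\E\{q(x)\,v\T x\}=\int_0^r\E\big[m'\{x\T(\theta_0-uv)\}(v\T x)^2\big]\,du .
\]
The integrand is nonnegative. For $u\leq1$, Chebyshev's inequality shows that the event $|x\T(\theta_0-uv)|>4(R+1)$ has probability at most $1/16$. By the Cauchy--Schwarz inequality, this event contributes at most $\sqrt3/4<1/2$ to $\E\{(v\T x)^2\}=1$. So the integrand is at least $c_0$ for $u\leq1$, and $\E\{q(x)\,v\T x\}\geq c_0\min(r,1)$. Since $\tau^2c_1=c_0/4$, $\sqrt{2/\pi}>3/4$ and $\min(r,1)/r\leq2/(1+r)$, inequality \eqref{eq:simdrift} gives
\[
\E(w\T\sigma)\geq h_0\min(r,1)-\frac{2c_1\delta}{1+r}.
\]
Assumption~\ref{as:drift} thus holds with $H(r)=h_0\min(r,1)$ and $L=2c_1$.

Now let $\eps\leq c=h_0/4$ and $b=\eps/\{(1-\eps)h_0\}$, so that $b\leq2\eps/h_0\leq1/2$. For $u\geq0$,
\[
G(b+u)=(1-\eps)h_0\min(u,1-b)\geq\frac{h_0}{4}\min(u,1).
\]
So Assumption~\ref{as:slope} holds with $\kappa=h_0/4$. The constants $\kappa$, $L$ and $J$ depend only on $m$ and $R$, and Theorem~\ref{thm:rose} completes the proof.
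\end{proof}

\end{document}
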